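# Minimax Rates of Local Estimation on a Manifold for Mixtures with Colliding Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributions indexed by an $\ell$-dimensional manifold, each a mixture of $k\ge2$ members of a smooth, strongly identifiable one-parameter family. The component parameters are $\beta$-Hölder functions and may collide, so the Fisher metric can degenerate. The goal is to recover the mixture at one point to accuracy $\varepsilon$. We use the Wasserstein distance when the weights are $\beta$-Hölder, and the Hausdorff distance between supports when the weights are only bounded below.

For $\beta>\ell/2$ the required sample size has exact order $\varepsilon^{-\ell/\beta-(4k-2)}$. For Gaussian components and every $\beta$, a sample size of order $\varepsilon^{-\ell/\beta-3\cdot2^{k-1}}$ suffices, and this is sharp for $k=2$. The exponential dependence on $k$ cannot be removed. As $\ell/\beta\to\infty$, the excess of the Gaussian exponent over $\ell/\beta$ tends to $3\cdot2^{k-1}$ for weights that are only bounded below, and is asymptotically at least $2^k+2$ for Hölder weights.

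## 1 Introduction

Let $\Theta\subset\mathbf R^m$ be a compact smooth submanifold of dimension $\ell\ge1$. We observe $N$ independent pairs
$$\theta_n\sim\pi,\qquad x_n\sim q_{\theta_n},$$
and we wish to estimate the distribution attached to a fixed interior point $\theta$. Every $q_{\theta'}$ is a finite mixture,
$$q_{\theta'}(x)=\int\varphi(x|u)\,\mathrm dG_{\theta'}(u),\qquad G_{\theta'}=\sum_{j=1}^k w_j(\theta')\,\delta_{z_j(\theta')}.$$
The family $\{\varphi(\cdot|u):u\in I\}$, with $I=[-1,1]$, is known. The map $\iota=(w,z)$ is unknown, and the $z_j$ have smoothness $\beta$.

Suzuki (2009) studied this problem for a regular parametric model. His estimator maximizes the likelihood of the data aggregated in a window of width $h$. The aggregated distribution differs from $q_\theta$ by a term of order $h^2$, given by a weighted Laplacian. Only the Fisher projection of that term onto the model enters the leading bias, and the resulting Kullback–Leibler risk is of order $N^{-4/(4+\ell)}$.

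That analysis needs an invertible Fisher metric. When components collide, the spread created by aggregation imitates a splitting of components, and the bias becomes of order $h$ (Remark 1). The purpose of this article is to find the best attainable rate in this situation.

Write the sample size needed for accuracy $\varepsilon$ as $\varepsilon^{-\ell/\beta-\gamma}$. A regular model has $\gamma=2$. We treat Hölder weights with Wasserstein loss (Setting A), and weights that are only bounded below with Hausdorff loss (Setting B). Under the assumptions of Section 2 we prove the following.

| Range | Setting | Result |
|---|---|---|
| $\beta>\ell/2$ | A, B | $\gamma=4k-2$, without logarithmic factors |
| all $\beta$, Gaussian components | A, B | $4k-2\le\gamma\le3\cdot2^{k-1}$ |
| $k\ge3$, $\ell/\beta>C_k$ | B | $\gamma\ge3\cdot2^{k-1}-C_k\beta/\ell$ |
| $k\ge3$, $\ell/\beta>C_k$ | A | $\gamma\ge2^k+2-C_k\beta/\ell$ |

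Here $C_k$ depends only on $k$. The price of singularity is thus linear in $k$ for smooth families, and exponential in $k$ when the dimension is large relative to the smoothness.

The closest results concern a single mixture, without a covariate. Heinrich and Kahn (2018) proved that its minimax rate is $N^{-1/(4k-2)}$, and they found the local rates near a mixture with $k_0$ distinct components. Wu and Yang (2020) attained these rates for Gaussian mixtures by the method of moments. We use their idea of interpolating a test function at the atoms of two mixtures. Combining their inequality with a nonparametric estimate of the moments guarantees only the sample size $\varepsilon^{-(2k-1)\ell/\beta-(4k-2)}$, in which the dimension is multiplied by $2k-1$.

With covariates, Huang, Li, and Wang (2013) analyzed local likelihood for mixtures of regressions with nonsingular information. Aragam and Yang (2023) proved uniform consistency for nonparametric mixed regression. Ho, Yang, and Jordan (2022) obtained singular rates for parametric regression functions. Bilodeau, Foster, and Roy (2023) gave minimax rates for the conditional density, which is a different target from the mixing measure. To our knowledge the minimax rate for nonparametric components that may collide was not known.

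Our estimator is a minimum distance estimator in the spirit of Yatracos (1985). Hiding an oscillation between the design points, as we do in Section 4, is a device from variance estimation (Wang, Brown, Cai, & Levine, 2008; Shen, Gao, Witten, & Han, 2020).

Section 2 states the assumptions and proves a moment inequality for aggregated mixtures. Section 3 constructs the estimators and finds the rate for $\beta>\ell/2$. Section 4 proves the exponential lower bounds.

## 2 Preliminaries

We write $B(\theta,h)$ for an open Euclidean ball and put $a=\ell/\beta$. A divided difference is written $g[\zeta_1,\dots,\zeta_j]$, with the usual convention for repeated nodes. The positive constants $c,C$ do not depend on $N$, $\varepsilon$ or $\iota$. Throughout, $k\ge2$ and $N$ is large.

**Assumption 1** *The density $\pi$ is bounded above and away from zero near $\theta$.*

**Assumption 2**

1. *$\varphi(x|u)$ is smooth in $u$, and for every $j$,*
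$$\sup_{u,u'\in I}\int\frac{(\partial_u^j\varphi(x|u))^2}{\varphi(x|u')}\,\mathrm dx<\infty.$$
2. *There is a vector statistic $T$, each moment of which is bounded uniformly in $u$, such that $t(u)=\int T(x)\varphi(x|u)\mathrm dx$ is of class $C^{2k}$. For every $\zeta\in I^{2k}$, the matrix*
$$M(\zeta)=\big(t[\zeta_1],\ t[\zeta_1,\zeta_2],\ \dots,\ t[\zeta_1,\dots,\zeta_{2k}]\big)$$
*has rank $2k$.*

The second condition is a finite-dimensional form of strong identifiability.

**Example 1** For $\mathcal N(u,1)$, Hermite polynomials are unbiased estimators of the powers of $u$. Taking $t(u)=(1,u,\dots,u^{2k-1})$ makes $M(\zeta)$ triangular with unit diagonal, and Assumption 2 holds.

**Example 2** Falling factorials do the same for the Poisson family and for the binomial family with at least $2k-1$ trials. Here the mean ranges over a compact interior interval, which we identify with $I$.

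Assumption 2.1 has a consequence that we use repeatedly. Let $q,q'$ have mixing measures $G,G'$. Suppose that $G-G'$ is supported on an interval of length $\rho$ and annihilates the polynomials of degree less than $j$. Taylor's formula, Minkowski's inequality and Jensen's inequality for $1/q'$ give
$$D(q\|q')\le\int\frac{(q-q')^2}{q'}\,\mathrm dx\le C\rho^{2j}.\tag{1}$$

Let $\Sigma(\beta,L)$ be the following Hölder class on $\mathbf R^m$. The derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We always assume that $z_j:\mathbf R^m\to I$ belongs to $\Sigma(\beta,L)$ and that $w$ takes values in the probability simplex. Fix $0<\kappa\le4^{-k}/k$.

**Setting A.** Each $w_j$ belongs to $\Sigma(\beta,L)$. The loss is the Wasserstein distance $W_1(\hat G,G_\theta)$.

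**Setting B.** Each $w_j$ is measurable and at least $\kappa$. The loss is the Hausdorff distance between the supports of $\hat G$ and $G_\theta$.

For $1\le k_0\le k$, let $\mathcal F_{k_0}$ consist of the maps $\iota$ for which, at $\theta$, some $k_0$ components have weights at least $\kappa$ and mutual distances at least $\kappa$. Thus $\mathcal F_1$ is the whole class. In either setting, $R_N(k_0)$ denotes the minimax expected loss over $\mathcal F_{k_0}$.

Aggregation spreads each atom over a short interval. A measure with $k$ atoms is determined by $2k-1$ moments, but a spread one needs many more.

**Theorem 1** *Let $d=3\cdot2^{k-2}$ and $0<\varepsilon\le1$. Let $\nu,\nu'$ be probability measures, each supported on $k$ closed subintervals of $I$ of length at most $\varepsilon$. Then*
$$W_1(\nu,\nu')\le C\Big(\varepsilon+\varepsilon^{1-d}\max_{j\le d}\Big|\int u^j\,\mathrm d(\nu-\nu')\Big|\Big),$$
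*where $C$ depends only on $k$.*

**Proof** Let $\vartheta\in(0,1/4)$ be a small constant depending on $k$. Start with the $2k$ intervals and with $\lambda=\varepsilon$. While two intervals are closer than $\lambda/\vartheta$, replace them by their convex hull and multiply $\lambda$ by $2+1/\vartheta$. We end with *clusters* of length at most $\lambda\le C\varepsilon$, separated by *gaps* of length at least $\lambda/\vartheta$. A cluster is *mixed* if it contains intervals of both measures, and *pure* otherwise.

Put $\Gamma(u)=(\nu-\nu')((u,\infty))$. Then $|\Gamma|\le1$, $\Gamma$ has a constant value $\Gamma_J$ on each gap $J$, and $\Gamma$ is monotone across each pure cluster. Since $W_1(\nu,\nu')=\int|\Gamma|$, it suffices to bound $|\Gamma_{J_0}||J_0|$ for each gap $J_0$. We may assume $\Gamma_{J_0}>0$. Let $u_0$ be the midpoint of $J_0$.

*The test polynomial.* List the clusters not adjacent to $J_0$ as $K_1,\dots,K_n$, in increasing order of their distances $\rho_i$ from $u_0$. Let $J_i$ be the gap adjacent to $K_i$ on the side of $u_0$, and let $u_i$ be their common endpoint. Let $u_i'\in J_i$ lie at distance $\vartheta|J_i|$ from the other end of $J_i$. Then
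$$|u_i-u_0|=\rho_i,\qquad |u_i'-u_0|\ge\max\{\vartheta\rho_i,\ |J_0|/2\}.$$

Set $e_0=0$ and $e_i=e_{i-1}+n_i+1$, where $n_i=e_{i-1}$ if $K_i$ is mixed and $n_i=0$ if it is pure. Define
$$p(u)=\prod_{i=1}^n\Big(\frac{u-u_i}{u_0-u_i}\Big)^{n_i}\Big(\frac{u-u_i'}{u_0-u_i'}\Big)^{n_i'}.$$
The exponents $n_i'\in\{0,1\}$ are chosen successively so that $p\Gamma\ge0$ between $u_i'$ and $u_i$. This is possible because the factors of larger index are positive there.

The number $e_i+1$ increases by one at a pure cluster and doubles at a mixed one. The clusters $K_i$ contain at most $2k-2$ of the original intervals. If $s$ of them are mixed, then at most $2k-2-2s$ are pure, and so
$$\deg p+1\le(2k-1-2s)2^s\le3\cdot2^{k-2}=d.$$

We now bound $\int p\Gamma$ from below, in three parts.

*The gap $J_0$.* Here $p>0$, and $p\ge2^{-d}$ on the middle half. The contribution is at least $c\,\Gamma_{J_0}|J_0|$.

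*The mixed clusters and the two clusters adjacent to $J_0$.* On the adjacent clusters every factor of $p$ is bounded. On a mixed $K_i$, the factors of smaller index have product at most $(3\rho_i/\lambda)^{e_{i-1}}$ in absolute value. The factor with root $u_i$ is at most $(\lambda/\rho_i)^{e_{i-1}}$. Each remaining linear factor is at most $1+2/\vartheta$. Thus $|p|\le C$ on all these clusters, and they contribute at least $-C\varepsilon$.

*The other gaps and clusters.* On a pure $K_i$, the polynomial has no root and $\operatorname{sgn}(p)\Gamma_{J_i}\ge0$. Monotonicity gives $\operatorname{sgn}(p)\Gamma\ge-|\Gamma_J|$ there, where $J$ is the next gap outward, and $\Gamma_J=0$ if there is none. Assign $K_i$ to that gap. A gap $J\ne J_0$, together with its assigned cluster, then contributes at least
$$|\Gamma_J|\Big(\int_J|p|-3\vartheta|J|\sup_{2J}|p|\Big),$$
where $2J$ is the concentric interval of twice the length. Norms on polynomials of bounded degree are equivalent, so this is nonnegative for small $\vartheta$.

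Altogether $c\,\Gamma_{J_0}|J_0|\le C\varepsilon+\int p\Gamma$. Finally, $\int p\Gamma=\int F\,\mathrm d(\nu-\nu')$ with $F(u)=\int_0^up$. The polynomial $F$ has degree at most $d$ and coefficients $O(\varepsilon^{1-d})$. □

Proposition 1 below shows that fewer than $d$ moments do not suffice for $k\ge3$.

**Remark 1** Take Gaussian components that all equal one smooth function $z$, with $z(\theta)=0$ and with nonzero gradient along $\Theta$. Aggregate over $B(\theta,h)$. The aggregated mixing measure has second moment of order $h^2$ and fourth moment $O(h^4)$. Its two-point Gauss quadrature shares its first three moments. By (1), the Kullback–Leibler projection of the aggregated density onto the model is within Hellinger distance $O(h^4)$ of that density.

The mixing measure $\bar G$ of the projection therefore also has second moment $m_2\asymp h^2$ and fourth moment $m_4=O(h^4)$. Hölder's inequality gives
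$$W_1(\bar G,G_\theta)\ge m_2^{3/2}m_4^{-1/2}\ge ch.$$
So the target of weighted likelihood has a first-order bias, however smooth $z$ is.

## 3 Optimal window width and minimax risk

We use the window width $h=\varepsilon^{1/\beta}$, and we replace the single weight kernel by a family of vector weights that follow the moving components. We prepare three lemmas, whose proofs are in Appendix A.

For $\zeta\in\mathbf R^{2k}$, a nonempty $A\subset\{1,\dots,2k\}$ and $b\in[0,2]$, put
$$f_{A,b,\zeta}(u)=\min\Big\{b,\ \min_{i\in A}|u-\zeta_i|\Big\}.$$
The first lemma says that a difference at $\theta$ remains visible, with a fixed sign, on a fixed fraction of the window.

**Lemma 1** *Let $\iota,\iota'\in\mathcal F_1$, let $W$ be the loss between them at $\theta$, and put $\zeta=(z,z')$. For small $h$ there are $A$, $b$, a sign $\varsigma$, and a ball $S\subset B(\theta,h)$ of radius $c_0h$ centered on $\Theta$, such that*
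$$\varsigma\int f_{A,b,\zeta(\theta')}\,\mathrm d(G_{\theta'}-G'_{\theta'})\ge cW-C\varepsilon\qquad(\theta'\in S\cap\Theta).$$
*The constant $c_0>0$ does not depend on $\iota,\iota',h$.*

Let $f^\varepsilon$ be the convolution of $f_{A,b,\zeta}$ with the probability density proportional to $(1-u^2/\varepsilon^2)_+^{2k+1}$. It differs from $f_{A,b,\zeta}$ by at most $\varepsilon$. For odd $r\le2k-1$ define
$$y(\zeta)=\varepsilon^{r-1}\big(f^\varepsilon[\zeta_1,\dots,\zeta_j]\big)_{j=1}^{2k},\qquad v(\zeta)=M(M^\top M)^{-1}y(\zeta),$$
where $M=M(\zeta)$, and $v$ is defined for $\zeta\in I^{2k}$. Since $M^\top v=y$, Newton's interpolation formula gives
$$v(\zeta)\cdot t(\zeta_i)=\varepsilon^{r-1}f^\varepsilon(\zeta_i)\qquad(1\le i\le2k).\tag{2}$$

Call $\zeta$ *$(r,\rho)$-spread* if any $r+2$ of its entries include two at distance at least $\rho$. For $r=2k-1$ this is no restriction.

**Lemma 2** *On the set of $(r,\kappa/4)$-spread vectors,*
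$$|y(\zeta)|\le C,\qquad|y(\zeta)-y(\tilde\zeta)|\le C|\zeta-\tilde\zeta|/\varepsilon.$$
*Moreover $y$ is a semialgebraic function of $(\zeta,b,\varepsilon)$.*

The Lipschitz constant $1/\varepsilon$ is the key point. It exactly balances the size $h^\beta=\varepsilon$ of the nonpolynomial part of $\zeta$ on the window.

For each odd $r$ set
$$\varepsilon_r=N^{-1/(2r+a)},\qquad h_r=\varepsilon_r^{1/\beta},\qquad\text{so that}\quad Nh_r^\ell=\varepsilon_r^{-2r}.$$
Let $\mathcal V_r$ be the class of weights $\theta'\mapsto\mathbf 1_S(\theta')\,v(\zeta(\theta'))$ with $\varepsilon=\varepsilon_r$. Here $A$ and $b$ are arbitrary and $S$ is any ball in $B(\theta,h_r)$. The map $\zeta:\mathbf R^m\to I^{2k}$ has entries in $\Sigma(\beta,L)$, and $\zeta(\theta)$ is $(r,\kappa/2)$-spread.

For a candidate $\iota'$ write $t_{\iota'}(\theta')=\int t\,\mathrm dG'_{\theta'}$. For a class of weights $\mathcal V$, define the discrepancy
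$$\Delta(\iota';\mathcal V,h)=\frac1{\sqrt{Nh^\ell}}\sup_{V\in\mathcal V}\Big|\sum_{n=1}^NV(\theta_n)\cdot\big(T(x_n)-t_{\iota'}(\theta_n)\big)\Big|.$$

**Lemma 3** *At the true map $\iota$, each moment of $\Delta(\iota;\mathcal V,h)$ is bounded uniformly in $N$ and $\iota$ in the following cases.*

1. *$\mathcal V=\mathcal V_r$, $h=h_r$ and $\beta>\ell/2$.*
2. *$h\to0$ and $Nh^\ell\ge1$. The members of $\mathcal V$ are uniformly bounded, vanish outside $B(\theta,h)$, and arise by fixing parameters in one semialgebraic function that does not depend on $N$.*

Our estimator $\hat\iota=(\hat w,\hat z)$ minimizes $\max_r\Delta(\iota';\mathcal V_r,h_r)$ over $\iota'\in\mathcal F_1$, up to an additive error $1$. The discrepancy depends continuously on the values of $\iota'$ at the design points, so $\hat\iota$ can be chosen measurably from a countable family. We output its mixing measure at $\theta$. The estimator uses $\ell$, but it does not use $\Theta$, $\pi$ or $k_0$.

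**Theorem 2** *Under Assumptions 1 and 2, in either setting, let $r=2(k-k_0)+1$. For every $\beta>0$,*
$$R_N(k_0)\ge cN^{-\beta/(2r\beta+\ell)}.$$
*If $\beta>\ell/2$, then $\hat\iota$ attains this rate on $\mathcal F_{k_0}$, simultaneously for all $k_0$. In particular, for $\beta>\ell/2$,*
$$R_N(1)\asymp N^{-\beta/((4k-2)\beta+\ell)}.$$

**Proof** *Upper bound.* Consider the event that, for each odd $r\le 2k-1$, every ball of radius $c_0h_r$ centered in $\Theta\cap B(\theta,h_r)$ contains at least $cNh_r^\ell$ design points. By a finite covering and Chernoff's bound, it fails with probability $O(1/N)$. The loss is bounded by $2$, so we may work on this event.

Let $W$ be the loss of $\hat\iota$ and put $\Xi=1+\max_r\Delta(\iota;\mathcal V_r,h_r)$. By the triangle inequality,
$$\Big|\sum_nV(\theta_n)\cdot(t_\iota-t_{\hat\iota})(\theta_n)\Big|\le2\Xi\sqrt{Nh_r^\ell}\qquad(V\in\mathcal V_r).\tag{3}$$

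Suppose that $\zeta=(z,\hat z)$ is $(r,\kappa/2)$-spread at $\theta$. Take $S,A,b,\varsigma$ from Lemma 1, and let $V\in\mathcal V_r$ be the corresponding weight. By (2), every $\theta_n\in S$ satisfies
$$\varsigma\,V(\theta_n)\cdot(t_\iota-t_{\hat\iota})(\theta_n)\ge\varepsilon_r^{r-1}(cW-C\varepsilon_r).\tag{4}$$
Inserting (4) in (3) and using $Nh_r^\ell=\varepsilon_r^{-2r}$ gives
$$W\le C\varepsilon_r\Xi.\tag{5}$$
In particular, (5) always holds for $r=2k-1$.

Now let $\iota\in\mathcal F_{k_0}$ and $r=2(k-k_0)+1$. If $W\le\kappa^2/4$, each of the $k_0$ separated atoms of $G_\theta$ has an estimated atom within $\kappa/4$. Hence $z(\theta)$ and $\hat z(\theta)$ each have $k_0$ entries at mutual distances at least $\kappa/2$. Any $r+2$ entries of $\zeta(\theta)$ include $k-k_0+2$ from one of the two blocks, and hence two of its separated entries. So (5) applies.

If instead $W>\kappa^2/4$, then $\Xi\ge c/\varepsilon_{2k-1}$. This has probability $O(1/N)$ by Lemma 3 and Markov's inequality. Therefore $\mathrm EW\le C\varepsilon_r$.

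*Lower bound.* Let
$$P=2^{1-r}\sum_{0\le i\le r,\ i\text{ even}}\binom ri\,\delta_{i-r/2}.$$
This measure has $k-k_0+1$ atoms. Its reflection in the origin is the same sum over odd $i$. The difference of the two is an $r$-th finite difference, so it annihilates polynomials of degree less than $r$.

Fix a smooth $\psi:\mathbf R^m\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. Define $G^\pm_{\theta'}$ as follows. Put mass $1/k_0$ at each of the points $j/k_0$, $1\le j<k_0$. Give the remaining mass $1/k_0$ to the image of $P$ under multiplication by
$$\pm c_1\varepsilon_r\,\psi\big((\theta'-\theta)/h_r\big).$$

For small $c_1$, both families lie in $\mathcal F_{k_0}$ in both settings. They agree outside $B(\theta,h_r)$, and the loss between them is at least $c\varepsilon_r$. By (1), the divergence between the two laws of the sample is at most $CNh_r^\ell(c_1\varepsilon_r)^{2r}=Cc_1^{2r}$. Le Cam's two-point inequality completes the proof. □

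For $k_0=k$ and $\beta=2$, the rate $N^{-2/(4+\ell)}$ is the square root of the Kullback–Leibler rate of Suzuki (2009). Formally putting $\ell=0$ gives the rates of Heinrich and Kahn (2018).

For $\beta\le\ell/2$ the entropy of $\mathcal V_r$ is too large for this argument. Theorem 1 lets us use weights that follow only the Taylor polynomials of the components.

**Theorem 3** *Let $d=3\cdot2^{k-2}$. Suppose that Assumptions 1 and 2 hold with $t(u)=(1,u,\dots,u^d)$, as they do for Gaussian components. Then, in either setting and for every $\beta>0$,*
$$R_N(1)\le CN^{-\beta/(2d\beta+\ell)}.$$
*In particular, for $k=2$ we have $R_N(1)\asymp N^{-\beta/(6\beta+\ell)}$ for all $\beta$ and $\ell$.*

**Proof** Put $\varepsilon=N^{-1/(2d+a)}$ and $h=\varepsilon^{1/\beta}$. Choose $C_0$ so that each member of $\Sigma(\beta,L)$ is within $C_0\varepsilon$ on $B(\theta,h)$ of its Taylor polynomial at $\theta$.

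Fix $A,b,\varsigma$, a real number $\lambda$, and $\xi\in\mathbf R^{2k}$. Consider the pairs of probability measures $\nu,\nu'$ on $I$ such that

- $\nu$ is supported within $C_0\varepsilon$ of $\{\xi_1,\dots,\xi_k\}$;
- $\nu'$ is supported within $C_0\varepsilon$ of $\{\xi_{k+1},\dots,\xi_{2k}\}$;
- $\varsigma\int f_{A,b,\xi}\,\mathrm d(\nu-\nu')\ge\lambda$.

Their moment differences $\int t\,\mathrm d(\nu-\nu')$ form a compact convex set $\mathcal K(\xi)$. Let $v_*(\xi)$ be the unit vector in the direction of its point of least norm. Put $v_*(\xi)=0$ if the set is empty or contains $0$.

The third condition implies $W_1(\nu,\nu')\ge\lambda$. Convexity and Theorem 1 therefore give
$$v_*(\xi)\cdot g\ge c\,\varepsilon^{d-1}(\lambda-C\varepsilon)\qquad(g\in\mathcal K(\xi)).\tag{6}$$
By Carathéodory's theorem, measures with at most $d+2$ atoms generate $\mathcal K(\xi)$. By the Tarski–Seidenberg theorem, $v_*$ is then semialgebraic in $(\xi,b,\lambda,\varepsilon)$.

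Let $\mathcal V_*$ consist of the weights $\mathbf 1_S(\theta')\,v_*(P(\theta'))$. Here $A,b,\varsigma,\lambda$ are arbitrary, $S$ is a ball in $B(\theta,h)$, and $P$ is a polynomial map of degree less than $\beta$. Lemma 3.2 applies to this class. Let $\hat\iota$ minimize $\Delta(\cdot\,;\mathcal V_*,h)$ over $\mathcal F_1$, up to an error $1$.

Apply Lemma 1 to $\iota$ and $\hat\iota$, and let $P$ be the Taylor polynomial of $(z,\hat z)$. Replacing $\zeta(\theta')$ by $P(\theta')$ changes $f_{A,b,\zeta(\theta')}$ by at most $C_0\varepsilon$. So, with $\lambda=cW-C\varepsilon$,
$$(t_\iota-t_{\hat\iota})(\theta')\in\mathcal K(P(\theta'))\qquad(\theta'\in S\cap\Theta).$$
Now (6) takes the place of (4), and the derivation of (5) gives $\mathrm EW\le C\varepsilon$. For $k=2$ the matching lower bound is in Theorem 2. □

## 4 Behavior of the minimax risk for large $\ell/\beta$

In this section we show that Theorem 2 cannot hold for all $\beta$, and that the exponential term in Theorem 3 is necessary.

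**Theorem 4** *Let $k\ge3$, and suppose that Assumptions 1 and 2.1 hold. Put $\gamma_*=2^k+2$ in Setting A and $\gamma_*=3\cdot2^{k-1}$ in Setting B. There is $C_k$, depending only on $k$, such that for $a=\ell/\beta>C_k$,*
$$R_N(1)\ge cN^{-1/(a+\gamma_*-C_k/a)}.$$

Two components carry the difference between the hypotheses. The others sit at rapidly increasing distances and oscillate slightly. Each of them doubles the number of moment conditions that can be met.

Let $e=1$ in Setting A and $e=0$ in Setting B, and put
$$d_e=e+(3-e)2^{k-2},$$
so that $\gamma_*=2d_e$.

### 4.1 Fixed point of $\Theta$

Let $X$ equal $-1$ or $2$ with probabilities $2/3$ and $1/3$, so that $\mathrm EX=0$. Let $Y=\cos2\pi U$, where $U$ is uniform on $[0,1]$ and independent of $X$. For $\alpha\in\mathbf R^{d_e-1}$ put
$$g_\alpha(y)=y+\sum_{i=0}^{d_e-2}\alpha_iy^i.$$

For a large $R$, set $\eta=R^{-1/d_e}$, $r_0=3-e$ and $D_0=0$. For $1\le j\le k-2$ set
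$$r_j=2^{j-1}r_0,\qquad D_j=R\prod_{1\le l<j}D_l^{r_l}.$$
Then $r_j=\sum_{l<j}r_l$ for $j\ge1$, and $\sum_jr_j=d_e-e$.

**Proposition 1** *For large $R$ there are smooth functions $\omega_j(\tau)$ and $\alpha^j(\tau)$ of $\tau\in[0,1]$, for $0\le j\le k-2$, with the following properties. They vanish at $\tau=0$. They and each of their derivatives are $O(\eta)$. If $e=1$, then $\omega_j=0$. Finally, the measures*
$$\nu_\tau=\operatorname{Law}(\tau X+\eta Y)+\sum_{j\ge1}\operatorname{Law}(D_j+\eta Y),$$
$$\nu_\tau'=(1+\omega_0)\operatorname{Law}\big(-\tau X+\eta g_{\alpha^0}(Y)\big)+\sum_{j\ge1}(1+\omega_j)\operatorname{Law}\big(D_j+\eta g_{\alpha^j}(Y)\big)$$
*have equal moments of orders $0,\dots,d_e-1$.*

**Proof** For $0\le i<d_e$, write
$$\sigma_{j,i}=\eta^i\big[(1+\omega_j)\,\mathrm Eg_{\alpha^j}(Y)^i-\mathrm EY^i\big].\tag{7}$$
For a polynomial $F$ of degree less than $d_e$, Taylor's formula gives
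$$\begin{aligned}\int F\,\mathrm d(\nu'_\tau-\nu_\tau)={}&\mathrm E\big[F(-\tau X+\eta Y)-F(\tau X+\eta Y)\big]\\&+\sum_i\sigma_{0,i}\frac{\mathrm EF^{(i)}(-\tau X)}{i!}+\sum_{j\ge1}\sum_i\sigma_{j,i}\frac{F^{(i)}(D_j)}{i!}.\end{aligned}\tag{8}$$
We first choose the $\sigma_{j,i}$ so that (8) vanishes. Call $(j,i)$ *active* if $e\le i<e+r_j$, and set $\sigma_{j,i}=0$ for the other pairs.

By Hermite interpolation of $F^{(e)}$, there are polynomials $F_{j,i}$ of degree less than $d_e$ that are dual to the active functionals $F\mapsto F^{(i)}(D_j)/i!$. If $e=1$ we normalize them by $F_{j,i}(0)=0$. We claim that, coefficientwise,
$$F_{j,i}(u)=\mathbf 1\{j=0\}\,u^i+O(1/R).\tag{9}$$

To see this, let
$$\Omega_j(u)=\prod_{l\ne j}\Big(\frac{u-D_l}{D_j-D_l}\Big)^{r_l},\qquad n=i-e.$$
Then $F_{j,i}^{(e)}$ is the product of $(i!/n!)(u-D_j)^n\Omega_j(u)$ and the Taylor polynomial of $1/\Omega_j$ at $D_j$ of degree $r_j-1-n$. We estimate it on the complex unit disc.

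For $j=0$, both $\Omega_0$ and that Taylor polynomial are $1+O(1/R)$. For $j\ge1$, all other nodes are at distance at least $D_j/2$ from $D_j$. The Taylor polynomial is therefore bounded, and
$$|u-D_j|^n\,|\Omega_j(u)|\le C\,D_j^{r_j-1}\,D_j^{-r_j}\prod_{1\le l<j}D_l^{r_l}=C/R.$$
Cauchy's estimates now give (9).

Insert the $F_{j,i}$ in (8) and equate to zero. This is a square linear system for the active $\sigma_{j,i}$, whose entries are polynomials in $\tau$. By (9), its matrix is a bounded triangular matrix with unit diagonal, plus $O(1/R)$. The first term of (8) vanishes when $\deg F\le2$, and also when $\tau=0$. Active pairs $(0,i)$ have $i\le2$, so the right-hand side of the system is $O(1/R)$ and vanishes at $\tau=0$.

Consequently the solution vanishes at $\tau=0$, and it is $O(1/R)$ together with each derivative. With this solution, (8) vanishes for all $F$ of degree less than $d_e$. For $e=1$ we use here that it vanishes trivially for constants.

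It remains to solve (7). Consider the map
$$(\omega,\alpha)\mapsto\big((1+\omega)\mathrm Eg_\alpha(Y)^i-\mathrm EY^i\big)_{0\le i<d_e}.$$
Its first coordinate is $\omega$. The derivative of the other coordinates in $\alpha$ at the origin is $(i\,\mathrm EY^{i-1+i'})_{i,i'}$, a positive definite Hankel matrix with rescaled rows. So the map is a local diffeomorphism at $0$. Since $\sigma_{j,i}/\eta^i=O(\eta)$ with each derivative, its inverse gives the required functions. If $e=1$, then $\omega_j=\sigma_{j,0}=0$. □

### 4.2 Varying point of $\Theta$

The measures of Proposition 1 are not discrete. We realize them as averages of random $k$-atomic families.

**Proof of Theorem 4** We have $D_{k-2}=R^{p}$, where $p$ depends only on $k$ and $e$. Assume $a>8pd_e^3$. Put $R=\varepsilon^{-4d_e^2/a}$ and define $\varepsilon$ by
$$N\varepsilon^a(\varepsilon R^p)^{2d_e}=1,\qquad\text{that is,}\qquad\varepsilon=N^{-1/(a+2d_e-8pd_e^3/a)}.\tag{10}$$
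Then $R\to\infty$, $\varepsilon R^p\to0$ and $\eta^a=\varepsilon^{4d_e}$. Let $h=\varepsilon^{1/\beta}$ and $h'=(\varepsilon\eta)^{1/\beta}$.

Choose a smooth $\chi$ that equals $1$ on $[0,1]^m$ and is supported in $[-1,2]^m$. With independent uniform variables $U_i$ on $[0,1]$, and with $\psi$ as in Theorem 2, define
$$Y(\theta')=\cos\Big(2\pi\sum_{i\in\mathbf Z^m}\chi(\theta'/h'-i)\,U_i\Big),\qquad\tau(\theta')=\psi\big((\theta'-\theta)/h\big).$$
At each point some $U_i$ has coefficient $1$. The sum is therefore uniform modulo $1$, and $Y(\theta')$ has exactly the law of $Y$. Points more than $3\sqrt m\,h'$ apart involve disjoint sets of the $U_i$.

We define two random maps by the following table, in which $1\le j\le k-2$. All locations are multiplied by $c_1\varepsilon$, and all weights are divided by $k-1$.

| Location in $\iota$ | Weight | Location in $\iota'$ | Weight |
|---|---|---|---|
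| $-\tau+\eta Y$ | $2/3$ | $\tau+\eta g_{\alpha^0}(Y)$ | $2(1+\omega_0)/3$ |
| $2\tau+\eta Y$ | $1/3$ | $-2\tau+\eta g_{\alpha^0}(Y)$ | $(1+\omega_0)/3$ |
| $D_j+\eta Y$ | $1$ | $D_j+\eta g_{\alpha^j}(Y)$ | $1+\omega_j$ |

The weights of $\iota'$ sum to one because the moments of order zero agree. All weights exceed $\kappa$, and in Setting A they are constant. Since $\varepsilon h^{-\beta}=\varepsilon\eta\,h'^{-\beta}=1$, the locations lie in $\Sigma(\beta,L)$ for small $c_1$. Thus every realization of either map belongs to $\mathcal F_1$. The two maps coincide outside $B(\theta,h)$.

At $\theta$ we have $\tau=1$. Any realization of $\iota$ has an atom at $c_1\varepsilon(2+O(\eta))$, and every atom of any realization of $\iota'$ is at least $c_1\varepsilon/2$ from it. So the loss between any two such realizations is at least $c\varepsilon$, in either setting.

Let $\mathcal E$ be the event that each design point in $B(\theta,h)$ is more than $3\sqrt m\,h'$ from all other design points. By Assumption 1 and (10),
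$$\Pr(\mathcal E^c)\le CN^2h^\ell h'^\ell=C(N\varepsilon^a)^2\eta^a=CR^{-4pd_e}\to0.$$

Condition on a design in $\mathcal E$ and average over the $U_i$. The responses outside the window have the same joint law under both hypotheses. The responses inside it are independent of these and of one another. Their mixing measures are the rescaled and normalized versions of $\nu_{\tau(\theta_n)}$ and $\nu'_{\tau(\theta_n)}$.

By Proposition 1 and (1), each response in the window contributes divergence at most $C(c_1\varepsilon R^p)^{2d_e}$. The expected number of such responses is at most $CN\varepsilon^a$. By (10) and Pinsker's inequality, the total variation distance between the two averaged laws of the sample is at most $Cc_1^{d_e}+o(1)$. This is below $1/2$ for small $c_1$.

Le Cam's inequality for two priors gives $R_N(1)\ge c\varepsilon$. Take $C_k$ to be the larger of the two values of $8pd_e^3$. □

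**Remark 2** In Setting A the two hypotheses have the same constant weights. The exponent $2^k+2$ is therefore forced even when these weights are known.

## 5 Conclusion and discussion

We studied local estimation on a manifold for finite mixtures, where the Fisher metric can degenerate. For $\beta>\ell/2$ the minimax rate is $N^{-\beta/((4k-2)\beta+\ell)}$, and one estimator adapts to the number of separated components. For Gaussian components the sample size exponent exceeds $\ell/\beta$ by at most $3\cdot2^{k-1}$ in every dimension. This excess is exponential in $k$ when $\ell/\beta$ is large enough. The cause is the departure of the aggregated distribution from the model, which has no effect on the leading risk in the regular case.

Some questions remain open. For $k\ge3$ and a fixed $\beta\le\ell/2$ we have bounds on the exponent but not its value, and we do not claim that $\ell/2$ is the exact threshold. In Setting A our bounds as $\ell/\beta\to\infty$ are $2^k+2$ and $3\cdot2^{k-1}$, which differ by a factor less than $3/2$. The estimators also require $\beta$ and $L$, and we have given no efficient algorithm for computing them.

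## A Proof of Lemmas

Near $\theta$, write $\Theta$ as a graph over its tangent space. Let $\varpi$ be this chart, with $\varpi(0)=\theta$.

**Proof of Lemma 1**

We first prove an auxiliary statement. Let $g_1,\dots,g_n$ be a bounded number of functions in $\Sigma(\beta,2kL)$. Then there are a ball $S$ as in the lemma and signs $\varsigma_i$ such that
$$\varsigma_ig_i\ge c|g_i(\theta)|-C\varepsilon\quad\text{on }S\cap\Theta,\qquad1\le i\le n.\tag{11}$$

Indeed, for $|s|\le1$ we have $g_i(\varpi(hs))=p_i(s)+O(\varepsilon)$, where $p_i$ is a polynomial of degree less than $\beta$ and $p_i(0)=g_i(\theta)$. Discard the zero polynomials, and let $\|\cdot\|$ be the supremum norm on $|s|\le1/4$. A product of nonzero polynomials is nonzero. By compactness,
$$\Big\|\prod_ip_i/\|p_i\|\Big\|\ge c.$$
Hence there is $s_*$ with $|s_*|\le1/4$ and $|p_i(s_*)|\ge c\|p_i\|$ for all $i$. Also $|\nabla p_i|\le C\|p_i\|$ on the unit ball. So, for $|s-s_*|\le c_0$, each $p_i$ keeps its sign and at least half of this size. The ball $S=B(\varpi(hs_*),c_0h)$ satisfies (11).

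*Setting A.* Write $G_{\theta'}-G'_{\theta'}=\sum_i\sigma_i\delta_{\zeta_i}$ with $\sigma=(w,-w')$, and put $\sigma_A=\sum_{i\in A}\sigma_i$. We may assume $W>0$. Since $W$ is the $L^1$ distance between the distribution functions, some gap between consecutive nodes at $\theta$ satisfies
$$\rho\,|\sigma_A(\theta)|\ge W/(2k).$$
Here $\rho$ is the length of the gap, and $A$ indexes the nodes on its left.

Apply (11) to $\sigma_A$ and to all differences $\zeta_i-\zeta_j$, and take $b=c\rho$. On $S\cap\Theta$, the function $f_{A,b,\zeta(\theta')}$ vanishes at the nodes in $A$ and equals $b+O(\varepsilon)$ at the others. Its integral is therefore $-b\,\sigma_A(\theta')+O(\varepsilon)$. The bound (11) for $\sigma_A$ gives the assertion.

*Setting B.* By symmetry, suppose that $|z_i(\theta)-z_j'(\theta)|\ge W$ for some $i$ and all $j$. Apply (11) to these differences. Let $A$ index the block $z'$, and take $b=cW$. Then $f_{A,b,\zeta(\theta')}$ is nonnegative, vanishes on the support of $G'_{\theta'}$, and is at least $cW-C\varepsilon$ at $z_i(\theta')$. That atom has weight at least $\kappa$, which gives the assertion. □

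**Proof of Lemma 2**

A divided difference of $g$ on at most $r+1$ nodes is bounded by $\|g\|_{C^r}$. If it involves more entries of an $(r,\kappa/8)$-spread vector, two of them are at least $\kappa/8$ apart. The recursion for divided differences on this pair lowers the order at the cost of a constant factor. So every divided difference on such a vector is at most $C\|g\|_{C^r}$. If one arbitrary node is added, the same argument gives $C\|g\|_{C^{r+1}}$.

The function $f_{A,b,\zeta}$ is bounded by $2$ and is $1$-Lipschitz. Hence $\|f^\varepsilon\|_{C^j}\le C\varepsilon^{1-j}$ for $1\le j\le2k$, and $|y|\le C$ follows.

For the Lipschitz bound we may assume $|\zeta-\tilde\zeta|\le\kappa/16$. Changing $\zeta$ in the definition of $f$ changes $f^\varepsilon$ by at most $C\varepsilon^{-r}|\zeta-\tilde\zeta|$ in $C^r$. Next change the nodes one at a time, using
$$g[\zeta_1,\dots]-g[\tilde\zeta_1,\dots]=(\zeta_1-\tilde\zeta_1)\,g[\zeta_1,\tilde\zeta_1,\dots].$$
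The intermediate vectors are $(r,\kappa/8)$-spread. This step therefore costs at most $C\|f^\varepsilon\|_{C^{r+1}}|\zeta-\tilde\zeta|\le C\varepsilon^{-r}|\zeta-\tilde\zeta|$. Multiplying by $\varepsilon^{r-1}$ gives the bound.

Finally, $f_{A,b,\zeta}$ is piecewise linear, with breakpoints linear in $(\zeta,b)$. So $f^\varepsilon$ and its derivatives are piecewise rational in $(u,\zeta,b,\varepsilon)$. For each pattern of coinciding nodes, a divided difference is rational in these quantities and the nodes. Thus $y$ is semialgebraic. □

**Proof of Lemma 3**

We use four standard facts.

(a) The functions obtained by fixing parameters in one semialgebraic function form a VC-subgraph class (Stengle & Yukich, 1989).

(b) A bounded VC-subgraph class has $L^2(Q)$ entropy $O(\log(2/\delta))$ at radius $\delta\le1$, uniformly in the probability measure $Q$.

(c) A ball of $C^\beta$ functions on the unit ball of $\mathbf R^\ell$ has entropy $O(\delta^{-a})$ in the supremum norm.

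(d) Consider a class of centered functions with envelope $F$ and bounded uniform entropy integral. The $L^p$ norm of the supremum of their sample sums is at most $C_p\|(\sum_nF_n^2)^{1/2}\|_p$, where $F_n$ is the envelope at the $n$-th observation.

Facts (b)–(d) are Theorems 2.6.7, 2.7.1 and 2.14.1 of van der Vaart and Wellner (1996).

We first bound the entropy of $\mathcal V$ in $L^2(Q)$, for $Q$ supported on $\Theta$. In case 2 it is $O(\log(2/\delta))$, by (a) and (b) applied to each coordinate.

In case 1, write $\zeta=P+\rho$, where $P$ is the Taylor polynomial at $\theta$. The functions $s\mapsto\rho(\varpi(hs))/\varepsilon$ lie in a fixed $C^\beta$ ball. By (c), there are $\exp(C\delta^{-a})$ functions $\rho_i$ such that every $\rho$ is within $\delta\varepsilon$ of one of them on $\Theta\cap B(\theta,h)$. For large $N$, both $\zeta$ and $P+\rho_i$ are then $(r,\kappa/4)$-spread on this set. Lemma 2 gives
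$$|y(\zeta)-y(P+\rho_i)|\le C\delta.$$

For fixed $i$, the functions $\mathbf 1_S\,y(P+\rho_i)$ that occur in this way are bounded. They are the compositions of a fixed semialgebraic family with the map $\theta'\mapsto(\theta',\rho_i(\theta'))$. By (a), their VC index is bounded independently of $i$ and $N$. By (b), their entropy is $O(\log(2/\delta))$.

The remaining factor $M(M^\top M)^{-1}$ is a bounded Lipschitz function on $I^{2k}$, by Assumption 2.2. By (c), its compositions with the maps $\zeta$ have entropy $O(\delta^{-a})$. Hence $\mathcal V_r$ has entropy $O(\delta^{-a})$. The square root of this is integrable at $0$ because $a<2$.

In both cases, the functions $V(\theta')\cdot(T(x)-t_\iota(\theta'))$ are centered and have the envelope
$$F=C\,\mathbf 1_{B(\theta,h)}(\theta')\,(1+|T(x)|).$$
Reweighting $Q$ by $F^2$ shows that their uniform entropy integral is bounded. Every moment of $F$ is $O(h^\ell)$. Since $Nh^\ell\ge1$, Rosenthal's inequality gives
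$$\mathrm E\Big(\sum_nF_n^2\Big)^p\le C_p(Nh^\ell)^p.$$
The lemma now follows from (d). □
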